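\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\mmt}[1]{\mathcal{T}^{\langle #1\rangle}}
\newcommand{\SM}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{Strassen's Recursion Has Optimal Rank, up to a Constant Factor,\\ among Decompositions with Its Wreath Product Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
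\maketitle

\begin{abstract}
Applying Strassen's algorithm recursively $N$ times gives a rank-$7^N$ decomposition of the $2^N\times2^N$ matrix multiplication tensor, which is symmetric under the wreath product $S_3\wr S_N$. We prove that over every field, any decomposition with this symmetry has rank $\Omega(7^N)$. An asymptotically faster bilinear algorithm must therefore break the symmetry. More generally, for any nonzero complex tensor $T$ fixed by a finite group $H$ acting linearly on its three factors, we give an exact variational formula for the exponential growth rate of the smallest $H\wr S_N$-symmetric decomposition of $T^{\otimes N}$. The proofs use no computer search.
\end{abstract}

\section{Introduction}
A bilinear algorithm that multiplies two $n\times n$ matrices over a field $\F$ with $R$ multiplications amounts to an identity
\[
\mmt{n,n,n}:=\sum_{i,j,k}E_{ij}\otimes E_{jk}\otimes E_{ki}=\sum_{r=1}^{R}a^{(r)}\otimes b^{(r)}\otimes c^{(r)},
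\]
where the $E_{ij}$ are matrix units and $a^{(r)},b^{(r)},c^{(r)}\in\F^{n\times n}$. The list of summands on the right is a \emph{decomposition}, and $R$ is its \emph{rank}.

Strassen \cite{strassen} found a rank-7 decomposition of $\mmt{2,2,2}$, and 7 is optimal \cite{winograd}. For $n=2^N$, the $N$-th Kronecker power of his decomposition has rank $7^N=n^{\log_27}$. We call it \emph{Strassen's recursion}. It is far from optimal: rank 47 is possible for $n=4$ over $\Z/2\Z$ \cite{alphatensor}, the exponent of matrix multiplication is below $2.372$ \cite{alman}, and a recent preprint bounds it by $9/4$ over $\CC$ \cite{openai}.

Strassen's decomposition is also highly symmetric, which has led many authors to search for better algorithms among symmetric ones. We ask whether Strassen's recursion can be beaten asymptotically while keeping its own symmetries, and we show that it cannot.

\subsection{Related work}
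Burichenko \cite{burichenko} determined the symmetry group of Strassen's decomposition; see also \cite{cilo}. Grochow and Moore \cite{gm} rederived the decomposition from its $S_3$-symmetry, and the invariant coordinates in Section~\ref{sec:strassen} are a version of theirs. Imposed symmetries have produced new decompositions in \cite{ballard,mp}.

Two further ideas enter our proofs. Lower bounds for symmetric circuits \cite{dw} use the fact that a subgroup of small index in $S_N$ contains a large alternating group. We need a version for wreath products and exponential index, which we derive from an argument of Bochert \cite{bochert}. Kaski and Micha{\l}ek \cite{km} bound asymptotic rank from above by using that the $S_N$-invariant tensors form a space of polynomial dimension, dual to the polynomials of degree $N$. The upper bound in Theorem~\ref{thm:formula} adapts their argument.

\subsection{Symmetries}
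For invertible $U$, the sandwich transformation
\[
\phi_U(a\otimes b\otimes c)=UaU^{-1}\otimes UbU^{-1}\otimes UcU^{-1}
\]
fixes $\mmt{n,n,n}$. A decomposition is \emph{symmetric} under a group if each group element permutes its summands.

Let $S_3\subset\mathrm{GL}_2(\Z)$ be the group that permutes $v_0=(1,0)^\top$, $v_1=(0,1)^\top$ and $v_2=(-1,-1)^\top$. Modulo 2 it becomes the whole general linear group. Strassen's decomposition can be written over $\Z$ as \cite{burichenko}
\[
\mmt{2,2,2}=I\otimes I\otimes I+\sum_{h\in S_3}\phi_h\big(E_{11}\otimes(E_{12}+E_{22})\otimes(E_{21}-E_{22})\big).
\]
Identify $\F^n$ with $(\F^2)^{\otimes N}$. Strassen's recursion is then symmetric under $\phi_U$ for two kinds of $U$:
\begin{itemize}
\item \emph{local sandwich:} $U=h_1\otimes\dots\otimes h_N$ with all $h_i\in S_3$;
\item \emph{permutation:} $U$ permutes the $N$ tensor factors, that is, the levels of the recursion.
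\end{itemize}
These generate the wreath product $S_3\wr S_N=S_3^N\rtimes S_N$. We will not assume cyclic or transpose symmetry.

\subsection{Previous Work}
Our starting point is the paper of Yang \cite{yang}, who looked for symmetric decompositions of $\mmt{3,3,3}$ over $\Z/2\Z$ of rank at most 21, the threshold for beating Strassen's exponent. He listed the possible orbits of summands by their stabilizers, and excluded two groups of order 6 with a SAT solver. That instance has since been settled with no symmetry assumption: building on \cite{wang,rr}, Tomar \cite{tomar} gave a computer-assisted proof that the rank over $\Z/2\Z$ is 23.

These results treat one matrix size at a time. We also sort orbits by their stabilizers, but for a group that grows with the matrix size. We know of no earlier asymptotically tight lower bound for the symmetry class of Strassen's recursion.

\subsection{Results}
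Write $R_G(T)$ for the least rank of a $G$-symmetric decomposition of a tensor $T$.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, over every field and for every $n=2^N$ with $N\ge1$,
\[
c\cdot7^N\le R_{S_3\wr S_N}\big(\mmt{n,n,n}\big)\le7^N.
\]
\end{theorem}

The decompositions in this theorem need not be recursive, and their matrices need not be Kronecker products. The constant $c$ from our proof is very small, so the theorem says nothing useful for small $N$.

The proof uses polynomials on the space of the \emph{base} tensor. To each homogeneous polynomial $F$ in the invariant linear forms, Definition~\ref{def:pattern} assigns a number $\rho(F)$ that does not depend on $N$. For Theorem~\ref{thm:main} we construct such a polynomial of degree 14 with $\rho(F)=7$. Over $\CC$, this method gives the true growth rate for every tensor.

\begin{theorem}\label{thm:formula}
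Let $A,B,C$ be finite-dimensional complex representations of a finite group $H$, and let $0\ne T\in A\otimes B\otimes C$ be fixed by $H$. Then
\[
\lim_{N\to\infty}R_{H\wr S_N}(T^{\otimes N})^{1/N}=\rho_H(T):=\sup_F\rho(F),
\]
where $F$ ranges over the nonconstant homogeneous polynomials in $H$-invariant linear forms with $F(T)\ne0$. More precisely, for each fixed such $F$,
\[
N^{-O(1)}\rho(F)^N\le R_{H\wr S_N}(T^{\otimes N})\le N^{O(1)}\rho_H(T)^N.
\]
\end{theorem}

\begin{corollary}\label{cor:perm}
Over $\CC$, with only the permutation symmetry $S_N$ imposed:
\begin{enumerate}
\item[(a)] For fixed $m\ge2$ and $n=m^N$, we have $R_{S_N}(\mmt{n,n,n})\ge N^{-O(1)}(2m^2-m)^N$.
\item[(b)] If $T$ is a $3\times3\times3$ tensor of border rank 5, then $R_{S_N}(T^{\otimes N})^{1/N}\to\frac92\cdot2^{1/9}\approx4.860$.
\end{enumerate}
\end{corollary}

For $m=2$, part (a) shows that permutation symmetry alone forces exponent at least $\log_26>2.58$, well above the exponent of matrix multiplication. Part (b) shows that symmetric decompositions of $T^{\otimes N}$ can be exponentially smaller than the powers of any exact or approximate decomposition of $T$. So Theorem~\ref{thm:main} is not an instance of a general multiplicativity law. Table~\ref{tab:results} collects the bounds.

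\section{Notation}
\begin{itemize}
\item $H$ is a finite group acting linearly on $A$, $B$ and $C$. We put $V=A\otimes B\otimes C$, and $W\subseteq V$ is the subspace fixed by $H$.
\item $G=H\wr S_N$ acts on $V^{\otimes N}=A^{\otimes N}\otimes B^{\otimes N}\otimes C^{\otimes N}$. The $G$-invariant tensors are the $S_N$-invariant elements of $W^{\otimes N}$. We write $h^{(x)}$ for $h\in H$ acting in position $x\in\{1,\dots,N\}$.
\item A \emph{term} is a nonzero tensor $a\otimes b\otimes c$, in $V$ or in $V^{\otimes N}$. The letter $\Theta$ denotes a $G$-orbit of terms of $V^{\otimes N}$. A $G$-symmetric decomposition is a list of such orbits, possibly with repeats.
\item $\partial_z$ is the derivative in direction $z$, and $|\lambda|$ is the sum of the entries of a vector $\lambda$.
\end{itemize}
Until Section~\ref{sec:modular}, the field is algebraically closed of characteristic zero.

\section{Polynomial Formulation}
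A homogeneous polynomial $F$ of degree $N$ on $V$ defines a linear functional $\langle F,\cdot\rangle$ on the $S_N$-invariant elements of $V^{\otimes N}$: replace each product of linear forms $\ell_1\cdots\ell_N$ by $\ell_1\otimes\dots\otimes\ell_N$. The order of the factors does not matter, and the definition makes sense over any commutative ring. We have $\langle F,T^{\otimes N}\rangle=F(T)$. On $G$-invariant tensors the functional depends only on $F|_W$.

We say that $F$ \emph{detects} an orbit $\Theta$ if $\langle F,\sum_{t\in\Theta}t\rangle\ne0$. If $F(T)\ne0$, then $F$ detects some orbit in every $G$-symmetric decomposition of $T^{\otimes N}$. Our aim is to find polynomials that detect only large orbits.

A \emph{test polynomial} is a nonzero homogeneous polynomial in the $H$-invariant linear forms on $V$. Let $\Pi$ denote averaging over $G$. For a test polynomial $F$ of degree $N$,
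\begin{equation}\label{eq:polar}
\big\langle F,\Pi(z_1\otimes\dots\otimes z_N)\big\rangle=\frac1{N!}\,\partial_{z_1}\cdots\partial_{z_N}F\qquad(z_i\in V).
\end{equation}

\begin{definition}\label{def:pattern}
Let $F$ be a test polynomial of degree $d\ge1$, and let $\lambda,s$ be vectors of $k$ positive integers. The pair $(\lambda,s)$ \emph{occurs} in $F$ if there are terms $t_1,\dots,t_k\in V$, with $t_i$ fixed by a subgroup of index $s_i$ in $H$, such that the polynomial $\partial_{t_1}^{\lambda_1}\cdots\partial_{t_k}^{\lambda_k}F$ is nonzero. We call $(t_1,\dots,t_k)$ a \emph{witness}.

If also $|\lambda|=d$, then $(\lambda,s)$ is a \emph{pattern} of $F$, and its \emph{cost} is
\[
\prod_{i=1}^k\left(\frac{d\,s_i}{\lambda_i}\right)^{\lambda_i/d}.
\]
We let $\rho(F)$ be the least cost of a pattern, and call the patterns attaining it \emph{tight}.
\end{definition}

Patterns exist because terms span $V$. There are finitely many, and each has cost at least 1.

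\subsection{Orbits under wreath product symmetry}\label{sec:orbits}
We use two standard facts about permutations. First, if the supports of $g$ and $h$ meet in exactly one point $x$, then $ghg^{-1}h^{-1}$ is a 3-cycle on $\{x,gx,hx\}$. Second, 3-cycles whose supports form a connected hypergraph on a set $Y$ generate $\Alt(Y)$.

For $P\le S_N$, the \emph{clusters} of $P$ are the connected components of the hypergraph formed by the supports of its 3-cycles. Points moved by no 3-cycle of $P$ lie in no cluster. Thus $P$ permutes its clusters and contains the alternating group of each.

\begin{lemma}\label{lem:clusters}
Let $0<\eps<1$, $N\ge2/\eps^2$ and $P\le S_N$. Let $Y_1,\dots,Y_k$ be the clusters of size at least $\eps N$, and let $r_0$ be the number of points outside them. Then
\[
|P|\le k!\,(\eps N)^{r_0}\prod_i|Y_i|!.
\]
\end{lemma}

\begin{proof}
The group $P$ induces at most $k!\prod_i|Y_i|!$ permutations of $\bigcup_iY_i$. Split the other points into the set $Z_1$ of points in no cluster and the set $Z_2$ of points in the remaining clusters.

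Each cluster $Y\subseteq Z_2$ can be mapped onto a cluster in at most
\[
N\,|Y|!\le2N(\eps N)^{|Y|-2}\le(\eps N)^{|Y|}
\]
ways. So $P$ induces at most $(\eps N)^{|Z_2|}$ permutations of $Z_2$.

It remains to bound the subgroup $Q$ of elements supported on $Z_1$. It contains no 3-cycle, and we follow Bochert \cite{bochert}. Let $\Delta\subseteq Z_1$ be a smallest set whose pointwise stabilizer in $Q$ is trivial, and suppose $|\Delta|>|Z_1|/2$. Then some $g\ne1$ in $Q$ fixes $Z_1\setminus\Delta$ pointwise. Pick $x\in\Delta$ moved by $g$. Some $h\ne1$ in $Q$ fixes $\Delta\setminus\{x\}$ pointwise, and it must move $x$. The commutator of $g$ and $h$ is a 3-cycle, a contradiction. Hence $|Q|\le N^{|Z_1|/2}\le(\eps N)^{|Z_1|}$.
\end{proof}

\begin{lemma}\label{lem:shape}
Fix $0<\eps<1$. There is $c_1>0$ such that, for all large $N$, each orbit $\Theta$ can be assigned a pair $(\lambda,s)$, called its \emph{shape}, with the following properties. The vectors have $k$ entries, where $0\le k\le1/\eps$; each $\lambda_i\ge\eps N/2$; the remainder $r:=N-|\lambda|$ is nonnegative; and
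\begin{enumerate}
\item[(a)] $\displaystyle|\Theta|\ge c_1\frac{N!}{(\eps N)^r}\prod_{i=1}^k\frac{s_i^{\lambda_i}}{\lambda_i!}$;
\item[(b)] $(\lambda,s)$ occurs in every test polynomial of degree $N$ that detects $\Theta$.
\end{enumerate}
The constant $c_1$ and the threshold for $N$ depend only on $\eps$, $|H|$ and $\dim V$.
\end{lemma}

\begin{proof}
Let $t=a\otimes b\otimes c\in\Theta$ have stabilizer $K$, and let $P$ be the image of $K$ in $S_N$. Each of $a,b,c$ is a common eigenvector of $K$, and
\begin{equation}\label{eq:index}
|\Theta|=[S_N:P]\cdot[H^N:K\cap H^N].
\end{equation}
Take $Y_1,\dots,Y_k$ as in Lemma~\ref{lem:clusters}, and fix an odd prime $\ell$ not dividing $|H|$.

\emph{Step 1: large symmetric groups inside $K$.}
In $Y_i$, choose a point $x_i$ and a maximal family of $\ell$-cycles whose supports contain $x_i$ and are otherwise disjoint. Let $X_i$ be the union of the supports, and put $\lambda_i=|X_i|$. Then $\lambda_i>|Y_i|-\ell\ge\eps N/2$ for large $N$. Commutators of powers of these cycles give 3-cycles that connect $X_i$, so the cycles generate $\Alt(X_i)$.

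Each chosen cycle $\gamma$ lies in $P$. Raise a preimage in $K$ to a power that is $1$ modulo $\ell$ and $0$ modulo $|H|$. This gives an element $h\gamma\in K$ of order $\ell$, with $h=(h_x)\in H^N$. The equation $(h\gamma)^\ell=1$ says that $h_x=1$ off the support of $\gamma$, and that the entries of $h$ along the cycle have product 1. So we can solve $g_{\gamma x}g_x^{-1}=h_{\gamma x}$ along the cycle, starting from $g_{x_i}=1$ and putting $g_x=1$ off the cycle. Then $h\gamma=g\gamma g^{-1}$.

The element $g$ is trivial on the supports of all other chosen cycles. Replace $t$ by its image under the inverse of the product of these elements $g$. This changes neither $\Theta$ nor $P$, and now $K$ contains every $\Alt(X_i)$.

For large $N$ the group $\Alt(X_i)$ is perfect, so it fixes $a$, $b$ and $c$. For a transposition $\tau$ of $X_i$, the vector $a-\tau a$ is alternating in $\lambda_i>\dim A$ positions, so it is zero. The same holds for $b$ and $c$. Hence $\Sym(X_i)$ fixes all three vectors and lies in $K$.

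\emph{Step 2: the size of the orbit.}
Let $L_i$ be the set of $h\in H$ with $h^{(x)}(h^{(y)})^{-1}\in K$, for distinct $x,y\in X_i$. By Step 1 this does not depend on $x,y$. If $g\in K\cap H^N$, then $g\,(xy)\,g^{-1}(xy)\in K$ has entries $g_xg_y^{-1}$ at $x$, the inverse of this at $y$, and 1 elsewhere. Therefore
\begin{equation}\label{eq:coset}
g_xg_y^{-1}\in L_i\qquad(g\in K\cap H^N,\ x,y\in X_i).
\end{equation}
For $h,h'\in L_i$ and distinct $x,y,z\in X_i$, apply this to $g=h^{(x)}(h^{(z)})^{-1}h'^{(y)}(h'^{(z)})^{-1}$. We get $hh'^{-1}\in L_i$, so $L_i$ is a subgroup. Put $s_i=[H:L_i]$.

By \eqref{eq:coset}, the projection of $K\cap H^N$ to the positions $X_i$ has at most $|H||L_i|^{\lambda_i-1}$ elements. Hence
\[
[H^N:K\cap H^N]\ge|H|^{-k}\prod_is_i^{\lambda_i}.
\]
Since $|Y_i|!\le\lambda_i!\,\eps^{-\ell}(\eps N)^{|Y_i|-\lambda_i}$, Lemma~\ref{lem:clusters} gives $|P|\le k!\,\eps^{-k\ell}(\eps N)^r\prod_i\lambda_i!$. Now (a) follows from \eqref{eq:index} and $k\le1/\eps$.

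\emph{Step 3: the form of $t$.}
Fix $i$ and $h\in L_i$. The elements $g_{xy}=h^{(x)}(h^{(y)})^{-1}$, for distinct $x,y\in X_i$, are conjugate in $K$, so they multiply $a$ by a common scalar. This scalar is 1, because $g_{xy}g_{yz}=g_{xz}$. Thus $h^{(x)}a=h^{(y)}a$ for all $h\in L_i$, and by linearity for all $h$ in the group algebra of $L_i$. For $h,h'\in L_i$ it follows that
\[
(hh')^{(x)}a=h^{(x)}h'^{(y)}a=h'^{(y)}h^{(x)}a=(h'h)^{(y)}a=(h'h)^{(x)}a.
\]
So the commutator subgroup of $L_i$, acting in position $x$, fixes $a$. Consequently $a=\sum_\chi\pi_\chi^{(x)}a$, where $\chi$ runs over the one-dimensional characters of $L_i$, and $\pi_\chi$ is the idempotent of the group algebra that projects $A$ onto its $\chi$-eigenspace $A_\chi$.

The vector $\pi_\chi^{(x)}a$ does not depend on $x\in X_i$. It is therefore $\Sym(X_i)$-invariant, and it lies in $A_\chi$ in every position of $X_i$. The symmetric tensors in $A_\chi^{\otimes X_i}$ are spanned by the powers $\alpha^{\otimes X_i}$ with $\alpha\in A_\chi$. This applies to each of the disjoint sets $X_i$, and also to $b$ and $c$. So $t$ is a linear combination of tensors
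\[
t_1^{\otimes X_1}\otimes\dots\otimes t_k^{\otimes X_k}\otimes z_1\otimes\dots\otimes z_r,
\]
where $z_j\in V$ and each $t_i\in V$ is a term and a common eigenvector of $L_i$.

If $F$ detects $\Theta$, then $\langle F,\Pi t\rangle\ne0$. By \eqref{eq:polar}, one of these tensors has $\partial_{t_1}^{\lambda_1}\cdots\partial_{t_k}^{\lambda_k}F\ne0$. Invariant linear forms vanish on eigenvectors with a nontrivial character, so each $t_i$ is fixed by $L_i$. This proves (b).
\end{proof}

\begin{lemma}\label{lem:count}
Let $F$ be a test polynomial of degree $d\ge1$, put $\rho=\rho(F)$, and define shapes using $\eps=1/(2\e\rho^d)$. There are $c_2,\delta>0$ such that the following holds for large $N$. Suppose that $\Theta$ has shape $(\lambda,s)$ and is detected by $F^mF'$, where $F'$ is a test polynomial of degree $N-dm$. Then
\begin{equation}\label{eq:weak}
|\Theta|\ge c_2N^{-1/(2\eps)}\rho^{dm}.
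\end{equation}
Moreover, if some witness for $(\lambda,s)$ in $F^mF'$ does not witness any tight pattern $(\mu,s)$ of $F$, then
\begin{equation}\label{eq:strong}
|\Theta|\ge c_2N^{-1/(2\eps)}(1+\delta)^m\rho^{dm}.
\end{equation}
The constants and the threshold for $N$ depend only on $d$, $\rho$, $|H|$ and $\dim V$.
\end{lemma}

\begin{proof}
Use $N!\ge(N/\e)^N$ and $\lambda_i!\le\e\sqrt N(\lambda_i/\e)^{\lambda_i}$ in Lemma~\ref{lem:shape}(a). This gives
\begin{equation}\label{eq:stirling}
|\Theta|\ge c_2N^{-1/(2\eps)}(2\rho^d)^r\prod_iw_i^{\lambda_i},\qquad w_i:=\frac{Ns_i}{\lambda_i}\ge1.
\end{equation}
Fix a witness, which exists by Lemma~\ref{lem:shape}(b), and write $\partial^\mu=\prod_i\partial_{t_i}^{\mu_i}$. By the Leibniz rule there is a splitting $\lambda=\mu^1+\dots+\mu^m+\mu'$ into nonnegative integer vectors with all $\partial^{\mu^j}F\ne0$ and $\partial^{\mu'}F'\ne0$. We have $|\mu^j|\le d$, $|\mu'|\le N-dm$ and $|\lambda|=N-r$. So at least $m-r$ of the $\mu^j$ have sum exactly $d$.

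Let $\mu$ be one of these, with support $S$. Restricted to $S$, the pair $(\mu,s)$ is a pattern of $F$, of some cost $\rho'\ge\rho$. The weighted AM--GM inequality gives
\[
\prod_{i\in S}\left(\frac{d\lambda_i}{N\mu_i}\right)^{\mu_i/d}\le\theta:=\sum_{i\in S}\frac{\lambda_i}{N}\le1,
\qquad\text{hence}\qquad
\prod_iw_i^{\mu_i}\ge(\rho'/\theta)^d\ge\rho^d.
\]
Thus $\prod_iw_i^{\lambda_i}\ge\rho^{d(m-r)}$, and \eqref{eq:weak} follows from \eqref{eq:stirling}.

Now suppose that the chosen witness does not witness a tight pattern $(\mu,s)$. For each $\mu$ as above, either $S$ omits an index and $\theta\le1-\eps/2$, or $\rho'>\rho$. Only finitely many costs are possible for given $d$ and $|H|$. So there is a fixed $\delta\in(0,1]$ with $(\rho'/\theta)^d\ge(1+\delta)\rho^d$ in both cases. Then $\prod_iw_i^{\lambda_i}\ge((1+\delta)\rho^d)^{m-r}$, and \eqref{eq:strong} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
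Let $F$ be a test polynomial of degree $d\ge1$ with $F(T)\ne0$. Some invariant linear form is nonzero at $T$. Take $m=\lfloor N/d\rfloor$, and let $F'$ be the $(N-dm)$-th power of that form. Then $F^mF'$ detects an orbit in every symmetric decomposition of $T^{\otimes N}$, and \eqref{eq:weak} gives the lower bound. Averaging a decomposition of $T$ over $H$ and taking powers gives an exponential upper bound, so $\rho^*:=\rho_H(T)$ is finite.

For the stated upper bound, let $\mathcal U$ be the span of all tensors
\begin{equation}\label{eq:span}
\Pi\big(t_1^{\otimes\lambda_1}\otimes\dots\otimes t_k^{\otimes\lambda_k}\big),
\end{equation}
where $|\lambda|=N$, each term $t_i$ is fixed by a subgroup of index $s_i$, and $\prod_i(Ns_i/\lambda_i)^{\lambda_i}\le(\rho^*)^N$.

Suppose $T^{\otimes N}\notin\mathcal U$. Some functional on the $G$-invariant tensors vanishes on $\mathcal U$ but not at $T^{\otimes N}$. It has the form $\langle F,\cdot\rangle$ for a test polynomial $F$ of degree $N$ with $F(T)\ne0$. By \eqref{eq:polar}, every pattern of $F$ costs more than $\rho^*$. This contradicts the definition of $\rho^*$.

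Hence $T^{\otimes N}$ is a combination of at most $\dim\mathcal U\le(N+1)^{\dim W}$ tensors \eqref{eq:span}. Each summand of this combination is the sum of an orbit of terms, of size at most
\[
N!\prod_i\frac{s_i^{\lambda_i}}{\lambda_i!}\le\prod_i(Ns_i/\lambda_i)^{\lambda_i}\le(\rho^*)^N.
\]
This proves the upper bound, and the two bounds give the limit.
\end{proof}

\subsection{Permutation symmetry}
Here $H$ is trivial, so all $s_i$ equal 1.

\begin{proof}[Proof of Corollary~\ref{cor:perm}]
Let $M$ be a linear map from $V$ to matrices, with $\operatorname{rank}M(t)\le q$ for every term $t$. Let $F$ be a $d\times d$ minor of $M$ with $F(T)\ne0$. Then $F(z+xt)$ has degree at most $q$ in $x$. So every pattern has all $\lambda_i\le q$, and $\rho(F)\ge d/q$.

(a) Landsberg and Ottaviani \cite{lo} construct such a map with $q=\binom{2m-2}{m-1}$ and $\operatorname{rank}M(\mmt{m,m,m})=m^2\binom{2m-1}{m-1}$. The ratio is $2m^2-m$, and Theorem~\ref{thm:formula} applies.

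(b) We use the following results of Strassen \cite{strassen83}. A general $3\times3\times3$ tensor has rank 5. Those of border rank at most 4 form the zero set of an irreducible polynomial $D=\det M$, where $M$ is a linear map to $9\times9$ matrices with $q=2$.

A pattern of $D$ has entries at most 2 and sum 9, so one of its entries is 1. Hence $\rho(D)^9\ge9\,(9/2)^8$. Since $D(T)\ne0$, this gives the lower bound.

Conversely, write any test polynomial of degree $d$ as $F=D^jF'$ with $D\nmid F'$. Substitute $\sum_{i=1}^5x_it_i$ for general terms $t_i$. Then $F'$ stays nonzero at $x_5=0$. The exponent vectors of $D$ are permutations of $(2,2,2,2,1)$, and by symmetry all five appear. So $F$ has a monomial of degree $j\le d/9$ in $x_5$. The cost of the resulting pattern is the exponential of the entropy of a distribution on five points, one of which has mass at most $1/9$. This entropy is largest at $(2,2,2,2,1)/9$, so $\rho(F)\le\frac92\cdot2^{1/9}$.
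\end{proof}

\subsection{Permutation + local sandwich symmetry}\label{sec:strassen}
From now on $H=S_3$ acts by conjugation on $A=B=C=\F^{2\times2}$, and $T=\mmt{2,2,2}$. Let $\zeta$ be a primitive cube root of unity. Change basis by $J=\SM{1&\zeta\\1&\zeta^{-1}}$, which sends $v_j$ to $(\zeta^j,\zeta^{-j})^\top$. This leaves the formula for $T$ unchanged, and $H$ is now generated by
\[
\sigma=\SM{\zeta&0\\0&\zeta^{-1}},\qquad\tau=\SM{0&1\\1&0}.
\]
For a matrix $a$, put $a_0=a_{11}+a_{22}$, $a_1=a_{11}-a_{22}$, $a_+=a_{12}$ and $a_-=a_{21}$. Conjugation by $\sigma$ fixes $a_0,a_1$ and multiplies $a_\pm$ by $\zeta^{\pm2}$. Conjugation by $\tau$ fixes $a_0$, negates $a_1$, and swaps $a_+$ with $a_-$.

\begin{definition}\label{def:forms}
Define ten linear forms on $V$ by their values at $a\otimes b\otimes c$:
\begin{gather*}
u_0=\tfrac12a_0b_0c_0,\qquad u_1=\tfrac12a_0b_1c_1,\qquad u_2=\tfrac12a_1b_0c_1,\qquad u_3=\tfrac12a_1b_1c_0,\\
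\begin{aligned}
p_1&=\tfrac12a_0(b_+c_-+b_-c_+),&\qquad q_1&=\tfrac12a_1(b_+c_--b_-c_+),\\
p_2&=\tfrac12b_0(c_+a_-+c_-a_+),&q_2&=\tfrac12b_1(c_+a_--c_-a_+),\\
p_3&=\tfrac12c_0(a_+b_-+a_-b_+),&q_3&=\tfrac12c_1(a_+b_--a_-b_+).
\end{aligned}
\end{gather*}
We call the three sets $\{p_i,q_i\}$ the \emph{pairs}. Put
\[
f=\tfrac14\big(u_0q_1q_2q_3+u_1q_1p_2p_3+u_2p_1q_2p_3+u_3p_1p_2q_3\big),\qquad F_*=f^2\,p_1q_1\,p_2q_2\,p_3q_3.
\]
\end{definition}

The ten forms are $H$-invariant, and each takes the value 1 at $T$. So $f(T)=F_*(T)=1$. On the other hand, \emph{$f$ vanishes on every term}. To see this, put $(\beta_1,\beta_2,\beta_3)=(b_+c_-,c_+a_-,a_+b_-)$, and obtain $\beta_i'$ from $\beta_i$ by exchanging the subscripts $+$ and $-$. Expanding gives
\begin{equation}\label{eq:vanish}
f(a\otimes b\otimes c)=\tfrac1{16}\,a_0a_1b_0b_1c_0c_1\,(\beta_1\beta_2\beta_3-\beta_1'\beta_2'\beta_3')=0.
\end{equation}
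In particular, $f(z+xt)$ has degree at most 3 in $x$ for every term $t$.

The \emph{support} of a term is the set of those forms among the ten that do not vanish on it.

\begin{lemma}\label{lem:support}
Let $t\in V$ be a term fixed by a subgroup of index $s$ in $S_3$.
\begin{itemize}
\item If $s=1$, its support lies in $\{u_0,u_1,u_2,u_3\}$.
\item If $s=2$, its support lies in $\{u_0,u_1,u_2,u_3\}$ or in a single pair.
\item If $s=3$, its support lies in one of
\[
D_0=\{u_0,p_1,p_2,p_3\},\quad D_1=\{u_1,p_1,q_2,q_3\},\quad D_2=\{u_2,q_1,p_2,q_3\},\quad D_3=\{u_3,q_1,q_2,p_3\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $s\le2$, each factor of $t$ is an eigenvector of $\sigma$, so it is diagonal or a multiple of $E_{12}$ or $E_{21}$. If $s=1$ it is also an eigenvector of $\tau$, so it is diagonal. If $s=3$, we may translate $t$ so that $\tau$ fixes it. Its factors then have eigenvalues $\pm1$ with product 1. A factor $a$ has $a_1=0$ if its eigenvalue is $1$, and $a_0=0$ if it is $-1$. Each claim now follows from Definition~\ref{def:forms}.
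\end{proof}

\begin{lemma}\label{lem:seven}
We have $\rho(F_*)=7$. In a tight pattern of $F_*$, the vector $s$ is $(1,6)$ or $(1,2,2,2)$ up to order. In the second case, for any witness, the three terms with $s_i=2$ are supported in the three different pairs.
\end{lemma}

\begin{proof}
Let $(\lambda,s)$ be a pattern with witness $(t_i)$. As $|\lambda|=14$, its cost is
\[
7\Big(\prod_ig_i\Big)^{1/14},\qquad g_i:=(2s_i/\lambda_i)^{\lambda_i}.
\]
Some monomial of $F_*$ in the ten forms survives the differentiation. Its 14 linear factors can therefore be distributed so that $t_i$ receives $\lambda_i$ factors, all in its support.

Every monomial of $F_*$ has two factors among the $u_j$ and four from each pair. The monomial of $f$ containing $u_j$ has one factor in $D_j$ and two in each other $D_l$. So a monomial of $F_*$ has at most $2+2+3=7$ factors in any $D_l$. By \eqref{eq:vanish}, $F_*(z+xt)$ has degree at most 12 in $x$ for any term $t$. Thus
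\[
\lambda_i\le2,\ 4,\ 7,\ 12\qquad\text{for}\qquad s_i=1,\ 2,\ 3,\ 6,\ \text{respectively}.
\]
So $g_i\ge1$ unless $(\lambda_i,s_i)=(7,3)$.

\emph{Suppose some $(\lambda_i,s_i)$ equals $(7,3)$}, say for $i=1$. Then $g_1=(6/7)^7>1/3$. The relabeling $u_0\leftrightarrow u_1$, $u_2\leftrightarrow u_3$, $p_2\leftrightarrow q_2$, $p_3\leftrightarrow q_3$ permutes the monomials of $F_*$ and the sets in Lemma~\ref{lem:support}, and it swaps $D_0$ with $D_1$. There are similar relabelings for $D_2$ and $D_3$. The rest of this case only counts factors, so we may assume that $t_1$ is supported in $D_0$. The seven factors left for the other terms are then
\[
q_1q_2q_3\cdot(u_jq_j)\cdot(u_{j'}q_{j'})\qquad\text{for some }j,j'\in\{1,2,3\}.
\]
A term that receives no factor $q_l$ has $\lambda_i\le2$, so $g_i\ge1$. For a term that receives one, there are three possibilities.
\begin{itemize}
\item $s_i=6$. Then $1\le\lambda_i\le7$, so $g_i\ge12$.
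\item $s_i=3$. Its support lies in some $D_l$ with $l\ne0$. This set misses $q_l$ and one factor in each bracket above. So $1\le\lambda_i\le4$ and $g_i>5$.
\item $s_i=2$. It receives only copies of a single $q_l$, so $1\le\lambda_i\le3$ and $g_i>2$.
\end{itemize}
All of $q_1,q_2,q_3$ must be received. So there is a term of the first or second kind, or there are three terms of the third kind. Hence $\prod_ig_i>5/3$, and the cost exceeds 7.

\emph{In all other cases} the cost is at least 7, with equality only if $\lambda_i=2s_i$ for all $i$. Then $|s|=7$. At most one $s_i$ equals 1, since there are only two factors $u_j$. So $s$ is one of $(1,6)$, $(1,3,3)$, $(2,2,3)$, $(1,2,2,2)$. The supports of the witness must also cover all six forms $p_l,q_l$. Two sets $D_l$ never do so, and neither does one $D_l$ together with two pairs. This leaves $(1,6)$ and $(1,2,2,2)$, and the latter must use all three pairs.

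Finally, $F_*(T)\ne0$, and Strassen's decomposition consists of a fixed term and one orbit of size 6. So $F_*$ has a pattern with $s$ a subvector of $(1,6)$. The degree bounds force $\lambda=(2,12)$, which has cost 7.
\end{proof}

Lemmas~\ref{lem:count} and~\ref{lem:seven} already give an orbit of size $7^N/N^{O(1)}$ in every symmetric decomposition. To remove the polynomial loss, we use many polynomials close to a power of $F_*$.

\begin{definition}
For large $N$, let $\cN$ be the set of integer vectors $\nu=(\nu_0,\nu_1,\nu_2,\nu_3)$ with sum $N$ such that $\nu_1,\nu_2,\nu_3$ are all within $\sqrt N$ of $2N/7$. For $\nu\in\cN$, put
\[
F_\nu=f^{\nu_0}\prod_{i=1}^3p_i^{\lfloor(\nu_i-\nu_0)/2\rfloor}\,q_i^{\lceil(\nu_i-\nu_0)/2\rceil}.
\]
\end{definition}

We have $N^{3/2}\le|\cN|=O(N^{3/2})$. Each $F_\nu$ has degree $N$ and satisfies $F_\nu(T)=1$. It is homogeneous of degree $\nu_0$ in the $u_j$, and of degree $\nu_i$ in the $i$-th pair.

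\begin{lemma}\label{lem:few}
There is an absolute constant $c_3$ such that, for large $N$, every orbit $\Theta$ is detected by $F_\nu$ for at most $c_3N^{3/2}7^{-N}|\Theta|$ vectors $\nu\in\cN$.
\end{lemma}

\begin{proof}
All implied constants here are absolute. The claim is clear if $|\Theta|\ge7^N$, so assume $|\Theta|<7^N$. Take $\eps=1/(2\e\cdot7^{14})$. Let $(\lambda,s)$ be the shape of $\Theta$, with $k$ entries and remainder $r$. These data do not depend on $\nu$.

Suppose that $F_\nu$ detects $\Theta$, and take a witness for $(\lambda,s)$ in $F_\nu$. The polynomial $F_\nu$ is divisible by $F_*^m$ with $m=N/14-O(\sqrt N)$. For large $N$ the right side of \eqref{eq:strong} exceeds $7^N$. So the witness also witnesses a tight pattern of $F_*$, and Lemma~\ref{lem:seven} leaves two cases.
\begin{itemize}
\item $s=(1,2,2,2)$. After reordering the last three entries, the homogeneity of $F_\nu$ gives $\lambda\le\kappa:=\nu$ entrywise.
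\item $s=(1,6)$. By \eqref{eq:vanish}, $F_\nu(z+xt)$ has degree at most $N-\nu_0$ in $x$ for every term $t$. So $\lambda\le\kappa:=(\nu_0,N-\nu_0)$ entrywise.
\end{itemize}
In both cases $|\kappa-\lambda|=r$ and $\kappa_i=s_iN/7+O(\sqrt N)\ge N/8$. Since $\kappa_i!/\lambda_i!\ge(\kappa_i/\e)^{\kappa_i-\lambda_i}$ and $s_i\le6$, Lemma~\ref{lem:shape}(a) and Stirling's formula give
\[
|\Theta|\ge c_1(48\e\eps)^{-r}\,N!\prod_i\frac{s_i^{\kappa_i}}{\kappa_i!}=\Omega\big(2^r\,7^NN^{-(k-1)/2}\big).
\]
For the given $\lambda$ there are at most $6(r+1)^3$ possible vectors $\kappa$. Each comes from one $\nu$ if $k=4$, and from $O(N)$ vectors $\nu$ if $k=2$. So the number of $\nu$ for which $F_\nu$ detects $\Theta$ is
\[
O\big((r+1)^3N^{(4-k)/2}\big)=O\big(N^{3/2}7^{-N}|\Theta|\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in characteristic zero]
Strassen's recursion gives the upper bound over every field. For the lower bound, pass to the algebraic closure and take a symmetric decomposition of rank $R$. Each $F_\nu$ detects one of its orbits. Summing Lemma~\ref{lem:few} over the orbits gives
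\begin{equation}\label{eq:final}
N^{3/2}\le|\cN|\le c_3N^{3/2}7^{-N}R.
\end{equation}
So $R\ge7^N/c_3$ for large $N$. Decreasing the constant covers the finitely many other $N$.
\end{proof}

\subsection{Positive characteristic}\label{sec:modular}
Now let $\F$ be algebraically closed of characteristic $p>0$. We can no longer average over $G$, and a decomposition need not lift to characteristic zero. It will be enough to lift each orbit separately.

Let $\cO$ be the ring of Witt vectors of $\F$ \cite[Chapter II]{serre}. It is a local domain of characteristic zero with residue field $\F$. The reduction map has a multiplicative section $x\mapsto[x]$, whose image contains all roots of unity of order prime to $p$. We apply Section~\ref{sec:strassen} over the algebraic closure of the fraction field of $\cO$.

\begin{lemma}\label{lem:basis}
There is a basis of $\cO^{2\times2}$ with the following properties.
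\begin{enumerate}
\item[(a)] $S_3$ permutes the basis up to multiplication by roots of unity of order prime to $p$.
\item[(b)] On $W$, each of $f,p_i,q_i$ agrees with a polynomial over $\cO$ in the coordinates of the induced basis of $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $p\ne3$. Then $\zeta\in\cO$, and $J$ is invertible over $\cO$ because $(\det J)^2=-3$. Take the matrix units in the coordinates of Section~\ref{sec:strassen}. Property (a) is clear. For $z\in W$, let $z_{ijk}$ be the coefficient of $E_{ii}\otimes E_{jj}\otimes E_{kk}$. Let $y_{1i},y_{2i},y_{3i}$ be the coefficients of
\[
E_{ii}\otimes E_{12}\otimes E_{21},\qquad E_{21}\otimes E_{ii}\otimes E_{12},\qquad E_{12}\otimes E_{21}\otimes E_{ii}.
\]
Since $\tau$ fixes $z$, its coefficients are unchanged when the matrix indices 1 and 2 are exchanged throughout. Substituting in Definition~\ref{def:forms} gives
\[
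p_l=y_{l1}+y_{l2},\qquad q_l=y_{l1}-y_{l2},\qquad f=\sum_{i,j,k=1}^2(-1)^{i+j+k+1}z_{ijk}\,y_{1i}\,y_{2j}\,y_{3k}.
\]
No denominators remain, so this covers $p=2$.

Suppose $p=3$. In the original coordinates, take $n_*=I$ and the matrices $n_j$ given by $n_jv=\det(v_j,v)\,v_j$ for $j\in\Z/3\Z$. They form a basis over $\Z[1/2]$. Conjugation by $\sigma$ sends $n_j$ to $n_{j+1}$, and conjugation by $\tau$ sends $n_j$ to $-n_{-j}$. This proves (a). In the coordinates of Section~\ref{sec:strassen},
\[
n_j=\frac1{\zeta^{-1}-\zeta}\begin{bmatrix}-1&\zeta^{2j}\\-\zeta^{-2j}&1\end{bmatrix}.
\]
For $z\in W$, now let $z_{ijk}$ be the coefficient of $n_i\otimes n_j\otimes n_k$. Substituting and using invariance gives
\begin{gather*}
u_0=4z_{***},\qquad u_1=-4(z_{*00}+2z_{*01}),\\
p_1=2(z_{*00}-z_{*01}),\qquad q_1=-2(z_{010}+z_{110}+z_{210}).
\end{gather*}
The other forms arise by cycling the three tensor factors. As $1/4\in\cO$, this proves (b).
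\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} in characteristic $p$]
Pass to the algebraic closure $\F$, and take a symmetric decomposition of rank $R$. Use the basis of $V^{\otimes N}$ induced by Lemma~\ref{lem:basis}. For a tensor $t$ over $\F$, define $\hat t$ over $\cO$ by applying $x\mapsto[x]$ to each coordinate.

This map is injective. By multiplicativity it sends terms to terms, and by Lemma~\ref{lem:basis}(a) it commutes with $G$. So each orbit $\Theta$ of the decomposition lifts to an orbit $\hat\Theta$ of the same size, whose sum reduces to the sum of $\Theta$.

By Lemma~\ref{lem:basis}(b), $F_\nu$ agrees on $W$ with a homogeneous polynomial over $\cO$. The reduction of this polynomial takes the value 1 at $T$, so it detects some orbit $\Theta$ of the decomposition. Then $\langle F_\nu,\sum_{t\in\Theta}\hat t\rangle$ is an element of $\cO$ with nonzero reduction. Hence $F_\nu$ detects $\hat\Theta$. Summing Lemma~\ref{lem:few} over the lifted orbits gives \eqref{eq:final} again, with the same constant.
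\end{proof}

\section{Conclusion}
Over every field, the least rank of an $S_3\wr S_N$-symmetric decomposition for $2^N\times2^N$ matrices is within a constant factor of $7^N$. The identity behind this is \eqref{eq:vanish}: a quartic in the invariant linear forms vanishes on every term but not on matrix multiplication.

Several questions remain. We do not know whether the rank in Theorem~\ref{thm:main} is exactly $7^N$. The case $N=2$ over $\Z/2\Z$ involves a group of order 72, and could be tried with the SAT approach of \cite{yang}.

With permutation symmetry alone, the growth rate for $\mmt{2,2,2}$ over $\CC$ lies between 6 and 7. Corollary~\ref{cor:perm}(b) shows that such rates need not be integers.

Finally, one could compute $\rho_H(\mmt{3,3,3})$ for the sandwich symmetry groups of known rank-23 decompositions, such as those in \cite{ballard}. By Theorem~\ref{thm:formula}, this would decide whether their recursions have the best exponent within their own wreath product symmetry classes.

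\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
symmetry group & tensor & field & least symmetric rank\\
\hline
$S_3\wr S_N$ & $\mmt{n,n,n}$, $n=2^N$ & any & between $c\cdot7^N$ and $7^N$\\
\hline
$S_N$ & $\mmt{n,n,n}$, $n=m^N$, $m\ge2$ fixed & $\CC$ & at least $N^{-O(1)}(2m^2-m)^N$\\
\hline
$S_N$ & $T^{\otimes N}$, $T\in(\CC^3)^{\otimes3}$ of border rank 5 & $\CC$ & $N^{\pm O(1)}\big(\frac92\cdot2^{1/9}\big)^N$\\
\hline
\end{tabular}
\caption{Bounds proved in this paper.}
\label{tab:results}
\end{table}

\end{document}
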